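# A Short Convergence Proof for Inexact Augmented Lagrangian-SQP Methods in Affine Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volkwein and Weiser proved that inexact augmented Lagrangian-SQP iterates remain in their domain and that their residuals contract in affine invariant norms. They assume Lipschitz conditions on the derivative and the norms, a closed level set, and an accuracy condition on the linear solves. We derive this from one quadratic polynomial and one fixed level set. The argument covers exact and inexact steps together and needs a weaker level set hypothesis. Their report also states a supplementary estimate in the norm of the previous iterate. We show that this estimate is false as printed. It holds with a correction factor tending to one, and without that factor if the Lipschitz condition is also imposed in the norm at the base point.

**Keywords:** inexact Newton methods, SQP methods, affine invariant norms

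**MSC (2020):** 49M15, 65J15, 90C55

## 1 Introduction

Let $X$ and $Y$ be real Hilbert spaces, and consider the problem

$$\text{minimize } J(x)\ \text{ subject to }\ e(x)=0 \tag{P}$$

with twice continuously differentiable maps $J:X\to\mathbb R$ and $e:X\to Y$. The augmented Lagrangian-SQP method of Ito and Kunisch [6] amounts to Newton's method for an optimality system of (P). Volkwein and Weiser [7] analyzed it in norms that move with the iterate. Their main result is [7, Theorem 6.1], which allows inexact linear solves. Exact solves are treated separately in [7, Theorem 4.2].

Affine invariant Newton theory goes back to Deuflhard and Heindl [3], and relative residual control to Dembo, Eisenstat and Steihaug [1]. For residual estimates in a fixed norm see Hohmann [5] and Deuflhard [2], and for related work on path-following see [9]. Scalar majorants are classical since Kantorovich; Ferreira and Svaiter [4] apply them to inexact steps in a norm fixed at the starting point.

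The simplest earlier proof of the theorem known to us is that of [7]. We keep its two standard tools, Taylor's formula and continuation along the step. The simplification is to read the accuracy condition as a bound on the endpoint value of a parabola, and to compare that parabola with its chord. This places every step in a single level set. The sequence of nested level sets, the induction on their closedness, and the separate proof for exact steps are then unnecessary.

One assertion of [7, Theorem 6.1] cannot be proved as printed. The supplementary estimate (6.6) there fails for a three-dimensional optimality system, in one of the norms constructed in that report. We give this example and prove two corrected forms. All numbered references are to the report [7]. We have not checked the text of the journal version [8], and we make no claim against it.

Section 2 fixes the iteration and the hypotheses. Section 3 contains the convergence proof. The supplementary estimate, which that proof does not use, is the subject of section 4.

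## 2 The augmented Lagrangian-SQP method

Fix $c\ge0$ and put $Z=X\times Y$. For $z=(x,\lambda)\in Z$ let

$$L_c(z)=J(x)+\langle e(x),\lambda\rangle_Y+\frac c2\|e(x)\|_Y^2,\qquad F(z)=\begin{pmatrix}L_c'(z)\\ e(x)\end{pmatrix},$$

where the prime is the gradient in $x$. We write $\nabla F$ for the Fréchet derivative of $F$. The inexact method is

$$\nabla F(z^k)\,d^k=-F(z^k)+r^k,\qquad z^{k+1}=z^k+d^k. \tag{2.1}$$

The exact method is the case $r^k=0$.

**Assumption 1.** *The set $U\subset Z$ is open and convex, $F$ is continuously differentiable on $U$, and $\|\cdot\|_z$ is a continuous norm on $Z$ for each $z\in U$. There are $\gamma,\omega\ge0$ such that*

$$\|r\|_{z+d}\le\big(1+\gamma\|\nabla F(z)d\|_z\big)\|r\|_z, \tag{2.2}$$

$$\|(\nabla F(z+sd)-\nabla F(z))d\|_{z+d}\le s\omega\|\nabla F(z)d\|_z^2 \tag{2.3}$$

*whenever $z,z+d\in U$, $r\in Z$ and $s\in[0,1]$.*

**Remark 2.1.** Inequality (2.2) is one half of the $\gamma$-continuity condition [7, (4.2)], and (2.3) is [7, (6.2)]. Openness of the neighborhood $U$ and continuity of the norms are implicit in [7], where they are needed for the continuation argument and for estimating integrals. We do not use the affine invariance of the norms or the second-order conditions on (P). ◊

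For an iterate $z^k\in U$ we set

$$\rho_k=\|F(z^k)\|_{z^k},\qquad h_k=\omega\rho_k .$$

## 3 Affine invariant convergence theory

**Theorem 3.1.** *Let Assumption 1 hold, let $z^0\in U$, and suppose that the closure $\overline K$ in $Z$ of*

$$K=\Big\{\zeta\in U:\ \|F(\zeta)\|_\zeta\le\rho_0+\frac\gamma4\rho_0^2\Big\}$$

*lies in $U$. Let $\bar\Theta<1$, and suppose that each step (2.1) taken from a point $z^k\in U$ satisfies $\|r^k\|_{z^k}\le\delta_k\rho_k$, where $\delta_k\ge0$ and*

$$\big(1+\gamma(1+\delta_k)\rho_k\big)\delta_k+(1+\delta_k)^2\frac{h_k}2\le\Theta_k\le\bar\Theta. \tag{3.1}$$

*Then all iterates lie in $K\subset U$, and $\rho_{k+1}\le\Theta_k\rho_k$. In particular, $h_{k+1}\le\Theta_kh_k$, and both $\rho_k$ and $h_k$ tend to zero.*

*Proof.* Suppose inductively that $z^k\in U$ and $\rho_k\le\rho_0$. Drop the index $k$ and put $\sigma=(1+\delta)\rho$, so that $\|\nabla F(z)d\|_z\le\sigma$ by (2.1). Let $I=\{t\in[0,1]:z+td\in U\}$. For $t\in I$, Taylor's formula reads

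$$F(z+td)=\big[(1-t)F(z)+tr\big]+\int_0^1\big(\nabla F(z+std)-\nabla F(z)\big)\,td\;ds. \tag{3.2}$$

Apply (2.2) to the bracket and (2.3) to the integrand, both with increment $td$:

$$\|F(z+td)\|_{z+td}\le p(t):=(1+\gamma\sigma t)\big(1-(1-\delta)t\big)\rho+\frac\omega2\sigma^2t^2. \tag{3.3}$$

We have $p(0)=\rho$, and (3.1) gives $p(1)\le\Theta\rho\le\rho$. The coefficient of $t^2$ in $p$ is $q=\frac\omega2\sigma^2-\gamma(1-\delta^2)\rho^2\ge-\gamma\rho^2$. Hence, on $[0,1]$,

$$p(t)=(1-t)p(0)+tp(1)-qt(1-t)\le\rho+\frac\gamma4\rho^2. \tag{3.4}$$

Thus $z+td\in K$ for every $t\in I$. So $I$ is the preimage under $t\mapsto z+td$ of both the open set $U$ and the closed set $\overline K$. Since $0\in I$, we get $I=[0,1]$. Taking $t=1$ gives $z^{k+1}\in K$ and $\rho_{k+1}\le p(1)\le\Theta_k\rho_k\le\rho_0$. This completes the induction, and $\rho_k\le\bar\Theta^k\rho_0\to0$. □

**Corollary 3.2.** *Let Assumption 1 hold, and let $z^0\in U$, $\overline K\subset U$ and $h_0<2$. Then the iterates of the exact method lie in $K$, $\rho_k\to0$, and $h_{k+1}\le h_k^2/2$.*

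*Proof.* At step $k$ of the induction we know that $h_k\le h_0$. Hence (3.1) holds with $\delta_k=0$, $\Theta_k=h_k/2$ and $\bar\Theta=h_0/2$. □

**Remark 3.3.** In [7, Theorem 4.2] the set $K$ is assumed closed. In [7, Theorem 6.1] the same is assumed of the larger subset of $U$ defined with $\gamma/2$ in place of $\gamma/4$. Either assumption implies $\overline K\subset U$. We have therefore recovered the confinement of the iterates and the convergence rates of both theorems.

The comparison with the chord in (3.4) replaces the term-by-term estimates of [7]. It retains the product $(1+\delta)(1-\delta)\le1$, whereas [7] uses $1+\delta\le2$. This is why exact and inexact steps can share one level set. ◊

**Remark 3.4.** Under Assumption 1 alone, the constant $1/4$ cannot be replaced by any $\beta<1/4$. Take

$$Z=\mathbb R,\quad F(z)=z-1,\quad U=(-\infty,\tfrac12),\quad \|r\|_z=(1+\gamma\max\{z,0\})|r|,\quad z^0=0.$$

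Assumption 1 holds with $\omega=0$, and $\rho_0=1$. As $z\to\frac12$, the residual $\|F(z)\|_z$ tends to $\frac12+\frac\gamma4$, which exceeds $1+\beta\gamma$ for large $\gamma$. The level set defined with $\beta$ then has its closure in $U$, but the exact step gives $z^1=1\notin U$. Unlike the setting of [7], this $U$ contains no zero of $F$. ◊

## 4 The convergence monitor

To monitor the iteration, one measures the new residual in the old norm. The estimate [7, (6.6)] is the case $\kappa_k=1$ of

$$\|F(z^{k+1})\|_{z^k}\le\Big(\delta_k+\frac{\kappa_k}2(1+\delta_k)^2h_k\Big)\rho_k. \tag{4.1}$$

For exact steps with $h_k<2$, that case implies the monotonicity assertion [7, (4.5)],

$$\|F(z^{k+1})\|_{z^k}\le\|F(z^k)\|_{z^k}. \tag{4.2}$$

The proofs in [7] do not address these two assertions. The difficulty is that (2.3) controls the Taylor remainder in the new norm.

**Proposition 4.1.** *Let the hypotheses of Theorem 3.1 hold, and put $\sigma_k=(1+\delta_k)\rho_k$.*

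a) *If (2.3) also holds with $\|\cdot\|_z$ on its left-hand side, then (4.1) holds with $\kappa_k=1$.*

b) *Without further assumptions, (4.1) holds with $\kappa_k=1+\gamma\sigma_k\big(1+(\gamma+\omega)\sigma_k\big)$, and $\kappa_k\to1$.*

*Proof.* Drop the index $k$. At $t=1$, formula (3.2) reads $F(z+d)=r+R$, where $R$ is the integral. It suffices to show that $\|R\|_z\le\kappa\omega\sigma^2/2$. In case a) this follows by integration.

In case b), inequalities (2.2) and (2.3) give

$$\|R\|_{z+d}\le\frac\omega2\sigma^2,\qquad \|\nabla F(z+d)d\|_{z+d}\le(1+\gamma\sigma)\sigma+\omega\sigma^2 .$$

Applying (2.2) at $z+d$ with increment $-d$ now yields $\|R\|_z\le\kappa\|R\|_{z+d}$. Finally, (3.1) implies $\delta_k<1$, so $\sigma_k\le2\rho_k\to0$. □

We claim no novelty for the hypothesis in a). As we recall it, the journal version [8] imposes the Lipschitz condition in the norms at all points of the segment, which includes this case.

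The next example shows that some correction is necessary.

**Example 4.2.** Let $X=\mathbb R^2$, $Y=\mathbb R$, $c=0$ and $0<a<1$. Define

$$b(t)=1+\max\{t,0\},\qquad f(t)=-a+\int_0^tb(\tau)^2\,d\tau,$$

$$J(x)=\int_0^{x_1}f(t)\,dt+\frac{x_2^2}2,\qquad e(x)=x_2 .$$

Then $F(z)=(f(x_1),\,x_2+\lambda,\,x_2)$ has exactly one zero. The second derivatives of $J$ and $e$ are Lipschitz on bounded sets, $e'$ is surjective, and $L_0''=\operatorname{diag}(b(x_1)^2,1)$ is uniformly coercive. So the standing assumptions of [7] hold on every sufficiently large open cube $U$ centered at the origin.

We use the first invariant norm [7, (5.3)]. It is defined by

$$\|\nabla F(z)d\|_z^2=\langle L_0''(z)d_x,d_x\rangle_X+\|d_\lambda\|_Y^2\qquad\text{for }d=(d_x,d_\lambda),$$

an expression unchanged by invertible linear substitutions in $x$. In coordinates,

$$\|\nabla F(z)d\|_z^2=b(x_1)^2d_1^2+d_2^2+d_3^2,\qquad \|r\|_z^2=\frac{r_1^2}{b(x_1)^2}+r_3^2+(r_2-r_3)^2.$$

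Write $b_s=b(x_1+sd_1)$ for $s\in[0,1]$. Since $b$ is monotone, $1$-Lipschitz and at least $1$, we have $|b_s-b_0|\le s|d_1|$ and $b_s\le\max\{b_0,b_1\}\le b_0b_1$. Therefore

$$\big|\|r\|_{z+d}-\|r\|_z\big|\le|r_1|\,\frac{|b_1-b_0|}{b_0b_1}\le|d_1|\,\|r\|_z\le\|\nabla F(z)d\|_z\|r\|_z$$

and

$$\|(\nabla F(z+sd)-\nabla F(z))d\|_{z+d}=\frac{|b_s^2-b_0^2|\,|d_1|}{b_1}\le2sb_0d_1^2\le2s\|\nabla F(z)d\|_z^2 .$$

Thus two-sided $\gamma$-continuity holds with $\gamma=1$, and (2.3) holds with $\omega=2$. The function

$$\|F(z)\|_z^2=\frac{f(x_1)^2}{b(x_1)^2}+x_2^2+\lambda^2$$

is continuous and tends to infinity as $|z|\to\infty$. For $z^0=0$ and a large enough cube $U$, the level sets used in [7] are therefore compact.

Run the exact method from $z^0=0$. Then $\rho_0=a$ and $h_0=2a<2$, so (3.1) holds at every step with $\delta_k=0$, as in Corollary 3.2. All hypotheses of [7, Theorems 4.2 and 6.1] are satisfied. However, $z^1=(a,0,0)$ and

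$$\|F(z^1)\|_{z^0}=f(a)=a^2+\frac{a^3}3>a^2=\frac12h_0\rho_0 .$$

Hence (4.1) with $\kappa_0=1$ fails for every $a\in(0,1)$. For $a=0.9$ we get $\|F(z^1)\|_{z^0}=1.053>0.9=\rho_0$, so (4.2) fails as well, although the residuals converge quadratically by Corollary 3.2. ◊
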